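# The Cost of One Step in Dual and Primal Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A dual descent step bounds the new gradient by the decrease of the objective, while a primal step bounds it by the length of the move. We ask how many oracle calls are needed to find such a step. We consider $\rho$-weakly convex functions that are bounded below and have an $L$-Lipschitz gradient, a step parameter $\lambda$, and descent constants with $4ab<1$. When $L\lambda$ and the normalized initial gap $R$ are large, we determine the dimension-free worst-case cost up to constant factors, except near one explicit threshold of $\rho\lambda$ for each method. Below its threshold, a step costs $\sqrt{L\lambda}$ calls (for the Euclidean distance, in the primal case). Above it, a dual step costs $\sqrt{L/\rho}\,(\rho\lambda)\log R$ calls and a primal step costs $\sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho)$. The lower bounds hold for randomized algorithms with any local oracle. Under the same kind of assumptions, we obtain the cost of a relative-error proximal step whose subproblem may be nonconvex.

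**Keywords** Dual descent · Inexact proximal · Oracle complexity · Weak convexity · Quasi-distance · Worthwhile change

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q25

## 1 Introduction

Motivated by tension reduction in Psychology, Bento, Cruz Neto, Soubeyran and Sousa Júnior [1] compared two descent methods in a quasi-metric space. Let $f$ be differentiable, $q$ a quasi-distance, and $a,b,\lambda>0$. Both methods require a move from $x$ to $y$ to be worthwhile:
$$(a/\lambda)\,q^2(x,y)\le f(x)-f(y). \tag{1}$$
The dual method, which goes back to Alaa and Pierre [2], adds
$$b\lambda\|\nabla f(y)\|^2\le f(x)-f(y). \tag{2}$$
The primal method [3,4] adds instead the relative error condition
$$\lambda\|\nabla f(y)\|\le\sigma\,q(x,y),\qquad \sigma:=\sqrt{a/b}. \tag{3}$$

The comparison in [1] measures speed by the number of periods. However, (1) and (3) imply (2), so with the same constants the dual method cannot have a better worst-case rate per period. Its advantage, if any, must be that its rule is easier to satisfy. This suggests a question that, to our knowledge, has not been studied: *how many evaluations of $f$ does it take to produce one step of each kind?*

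We answer it for $\rho$-weakly convex functions that are bounded below and have an $L$-Lipschitz gradient. We assume $4ab<1$, with $q$ normalized as in Assumption 2.1. Let $R$ bound $L(f(x)-\inf f)/\|\nabla f(x)\|^2$. For large $L\lambda$ and $R$, and for $\rho\lambda$ a fixed factor away from the threshold, the dimension-free worst-case costs have the following orders.

| Step | Threshold for $\rho\lambda$ | Cost below it | Cost above it |
|---|---|---|---|
| Dual | $1/(2b)$ | $\sqrt{L\lambda}$ | $\sqrt{L/\rho}\,(\rho\lambda)\log R$ |
| Primal | $\sqrt{a/b}$ | $\sqrt{L\lambda}$ (Euclidean $q$) | $\sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho)$ |

The primal threshold is the smaller one. Between the two thresholds, the ratio of the costs is unbounded in $R$. Beyond both, it is at least of order $\rho\lambda$. For $\rho=L$, we also find the cost of $K$ consecutive steps.

Let us place these results among earlier work. Relative error tests for proximal steps are classical [5,6], and Fuentes et al. [7] proposed stopping on a sufficient decrease instead. For weakly convex functions, the usual inner complexity bounds keep the proximal subproblem convex [8].

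The closest work is that of Kong et al. [9]. They allow $\lambda\gg1/\rho$, use a decrease-based test related to (2), and expect it to be met faster than a relative error test. Their inner solver is guaranteed to succeed only on convex subproblems, and they halve $\lambda$ when it fails. We keep $\lambda$ fixed and prove both termination and optimality.

Known lower bounds concern absolute accuracy [10–14]. They do not apply directly here, because an algorithm can loosen (2) or (3) by descending or moving farther. We therefore construct a function whose gradient is large relative to both quantities at every point that the algorithm can find, with constants precise enough to locate the thresholds. The construction builds on chain functions [10,11], geometrically varying scales [13], and the dead zones and random rotations of [10,15].

Section 2 fixes the model. Section 3 proves the upper and lower bounds, and Sect. 4 interprets them. Section 5 compares the two methods and treats inexact proximal steps. Section 6 concludes.

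## 2 Preliminaries on Oracle Complexity

**Assumption 2.1** Each $\mathbb R^n$ carries a known quasi-distance $q$, which obeys the triangle inequality but need not be symmetric. For some $\beta\in\,]0,1]$ independent of $n$,
$$\beta\|x-y\|\le q(x,y)\le\|x-y\|.$$
Moreover, $4ab<1$.

The bounds $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$ of [1] reduce to these on replacing $(q,a)$ by $(q/\beta_2,a\beta_2^2)$. Note that $4ab<1$ gives $2a<\sigma<1/(2b)$.

**Definition 2.1** For $0\le\rho\le L$, the class $\mathcal F(L,\rho,R)$ consists of the pairs $(f,x^0)$, in any dimension, such that $\nabla f$ is $L$-Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex, $\nabla f(x^0)\ne0$, and
$$L\,(f(x^0)-\inf f)\le R\,\|\nabla f(x^0)\|^2 .$$

A *dual step* satisfies (1) and (2). A *primal step* satisfies (1) and (3). We set $p=1$ in the dual case and $p=2$ in the primal case.

A call to the *local oracle* at $z$ returns the germ of $f$ at $z$, hence every derivative that exists there. Algorithms are measurable, may be randomized, and know all the parameters.

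**Definition 2.2** $N_D(K)$ is the least $N$ with the following property. In every dimension, some algorithm making at most $N$ calls outputs $K$ consecutive dual steps from $x^0$, with probability at least $1/2$, for every $(f,x^0)\in\mathcal F(L,\rho,R)$. We define $N_P(K)$ in the same way for primal steps.

Since primal steps are dual steps, $N_D(K)\le N_P(K)$. All our upper bounds use deterministic algorithms that need only values and gradients.

We fix $\varepsilon\in\,]0,1[$. Unless stated otherwise, $c$, $C$, $C_0$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $a,b,\beta,\varepsilon$. Multiplying $f$, $L$, $\rho$ and $1/\lambda$ by a common factor does not change the problem.

**Lemma 2.1** *Let $\phi$ be convex, with an $L'$-Lipschitz gradient and a minimizer $\bar z$. Starting at $z$, one can compute with $2N$ gradient evaluations a point $z^+$ such that*
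$$\|\nabla\phi(z^+)\|\le 3L'\|z-\bar z\|/(N+1)^2 .$$

*Proof* After $N$ iterations, Nesterov's method gives $z'$ with $\phi(z')-\min\phi\le2L'\|z-\bar z\|^2/(N+1)^2$ [16, Theorem 4.4]. From $z'$, $N$ iterations of OGM-G give $\|\nabla\phi(z^+)\|^2\le4L'(\phi(z')-\min\phi)/(N+1)^2$ [17, Theorem 6.1]. This combination is due to [18]. □

## 3 Cost of Dual and Primal Steps

*Remark 3.1* If $4ab>1$, a step may not exist. Take the Euclidean distance on $\mathbb R$, and choose $\rho$ with $1/(2b)<\rho\lambda<2a$. Let $f(y)=-y-\rho y^2/2$ on $[0,Y]$. Extend $f$, with a Lipschitz derivative, so that $f>0$ on $]-\infty,0[$ and $f\ge f(Y)-1$ on $[Y,+\infty[$. From $x=0$, condition (2) fails on $[0,Y]$. For large $Y$, condition (1) fails everywhere else.

### 3.1 Upper Bounds

We begin with a short proximal step, whose subproblem is convex.

**Proposition 3.1** *Let $0<\delta\le1/2$, $\tau>0$ and $\rho\tau\le1-\delta$. From any $z$, one can compute with $O(\sqrt{(1+L\tau)/\delta})$ calls a point $z^+$ such that, with $\ell=\|z^+-z\|$:*

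(i) $\|\tau\nabla f(z^+)+z^+-z\|\le\delta\ell$;

(ii) $f(z)-f(z^+)\ge(1-\delta-\rho\tau/2)\,\ell^2/\tau$;

(iii) $\tau\|\nabla f(z)\|\le(2+L\tau)\ell$ *and* $f(z)-f(z^+)\ge\tau\|\nabla f(z)\|^2/(3+3L\tau)$.

*Proof* The function $\phi=\tau f+\frac12\|\cdot-z\|^2$ is $\delta$-strongly convex, and its gradient is $(1+L\tau)$-Lipschitz. Let $\bar z$ be its minimizer. Lemma 2.1 gives $z^+$ with $\|\nabla\phi(z^+)\|\le\frac\delta2\|z-\bar z\|$. Then $\|z^+-\bar z\|\le\frac12\|z-\bar z\|$, so $\|z-\bar z\|\le2\ell$, and (i) follows.

Item (ii) follows from (i) and weak convexity at $z^+$. The first inequality in (iii) follows from (i) and the Lipschitz bound. Finally,
$$\phi(z^+)-\phi(\bar z)\le\tfrac\delta8\|z-\bar z\|^2\le\tfrac14(\phi(z)-\phi(\bar z)),\qquad \phi(z)-\phi(\bar z)\ge\frac{\tau^2\|\nabla f(z)\|^2}{2(1+L\tau)}.$$
Since $\tau(f(z)-f(z^+))\ge\phi(z)-\phi(z^+)$, these give the second inequality. □

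**Corollary 3.1** *If $2b\rho\lambda\le1-\varepsilon$, then $N_D(1)=O(1+\sqrt{L\lambda})$. If $\rho\lambda\le(1-\varepsilon)\sigma$ and $q$ is Euclidean, then $N_P(1)=O(1+\sqrt{L\lambda})$.*

*Proof* Take $\delta=\varepsilon/5$, and note that $\tau\|\nabla f(z^+)\|\le(1+\delta)\ell$.

In the first case, take $\tau=2b\lambda$. The decrease is at least $(1+3\delta)\ell^2/(2\tau)$. This dominates both $\frac\tau2\|\nabla f(z^+)\|^2$ and $a\ell^2/\lambda$.

In the second case, take $\tau=(1+\delta)\lambda/\sigma$. Then (3) holds and $\rho\tau\le1-4\delta$. The decrease is at least $(\frac12+\delta)\ell^2/\tau\ge\sigma\ell^2/(2\lambda)\ge a\ell^2/\lambda$. □

For larger $\lambda$, we concatenate short steps. Fix $\delta\in\,]0,1/8]$ so small that $\vartheta:=(1-2\delta)/(1+\delta)^2$ satisfies
$$\sqrt{4ab}/\vartheta^2+\delta/(2\vartheta)\le1. \tag{4}$$

**Method 3.1** *Set $\tau=\delta/\rho$ and $y^0=x$. For $j=1,2,\dots$, compute $y^j=(y^{j-1})^+$ by Proposition 3.1. Stop at the first $J\ge1$ for which $(x,y^J)$ satisfies (2) in the dual version, or (3) in the primal version.*

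The method never tests (1). We show that the earlier failures of the stopping test enforce it.

**Theorem 3.1** *Let $\rho\lambda\ge\sigma$ and $R\ge2$. Method 3.1 returns a step of the required kind, and*
$$N_D(1)=O\big(\sqrt{L/\rho}\,(\rho\lambda)\log R\big),\qquad N_P(1)=O\big(\sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho)\big).$$
*If $\rho=L$ and $\kappa:=L\lambda\ge\max\{\sigma,2\}$, then $K$ consecutive steps take $O(\kappa^p(K\log\kappa+\log R))$ calls.*

*Proof* Write
$$\ell_j=\|y^j-y^{j-1}\|,\quad w_j=\|\nabla f(y^j)\|,\quad q_j=q(x,y^j),\quad S_j=f(x)-f(y^j),$$
and $\Delta_j=S_j-S_{j-1}$. Proposition 3.1 gives
$$\Delta_j\ge\vartheta\max\{\ell_j^2/\tau,\ \ell_jw_j,\ \tau w_j^2\},\qquad (1-\delta)w_{j-1}\le(2+L\tau)w_j. \tag{5}$$
In particular, every $w_j$ is positive.

*Number of short steps.* In the dual version, set $E_j=S_j$. For $1\le j<J$, the failed test gives $E_j<b\lambda w_j^2$.

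In the primal version, set $E_j=S_j-S_1+\ell_1^2/(4\tau)$, so that $0<E_j\le S_j$. Let $r_j=\|y^j-x\|$. Weak convexity at $y^1$ and Proposition 3.1(i) yield
$$\tau(S_j-S_1)\le(1+\delta)\ell_1r_j-(1-\delta)\ell_1^2+\delta(r_j^2+\ell_1^2)\le r_j^2-\ell_1^2/4.$$
Hence, for $1\le j<J$, the failed test gives $E_j\le r_j^2/\tau\le\lambda^2w_j^2/(\beta^2\sigma^2\tau)$.

In both versions, therefore,
$$E_j\le C(\rho\lambda)^p\,\tau w_j^2,\qquad 1\le j<J. \tag{6}$$
By (5), $E_j-E_{j-1}\ge c(\rho\lambda)^{-p}E_j$ for $2\le j<J$. Since $E_j$ is bounded, $J$ is finite. If $J\ge2$, then
$$J\le2+C(\rho\lambda)^p\log(E_{J-1}/E_1). \tag{7}$$
Proposition 3.1(iii) gives $E_1\ge cw_0^2/L$ in the dual version and $E_1\ge c\rho w_0^2/L^2$ in the primal version. Also, $E_{J-1}\le Rw_0^2/L$. Each short step costs $O(\sqrt{L/\rho})$ calls, and the two one-step bounds follow.

*Condition (1).* Let $1\le j<J$. In the dual version, we use Lojasiewicz's length argument, applied to the decrease already achieved:
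$$\ell_j\le\frac{\Delta_j}{\vartheta w_j}\le\frac{\sqrt{b\lambda}\,\Delta_j}{\vartheta\sqrt{S_j}}\le\frac{2\sqrt{b\lambda}}{\vartheta}\Big(\sqrt{S_j}-\sqrt{S_{j-1}}\Big).$$
In the primal version,
$$q_j^2-q_{j-1}^2\le2q_j\ell_j\le\frac{2\lambda}{\sigma}w_j\ell_j\le\frac{2\lambda}{\vartheta\sigma}\Delta_j.$$
Summing, we obtain in both versions $q_{J-1}^2\le\sqrt{4ab}\,\vartheta^{-2}(\lambda/a)S_{J-1}$.

Since $\tau\le\delta\lambda/(2a)$, (5) also gives $\ell_J^2\le\frac{\delta}{2\vartheta}(\lambda/a)\Delta_J$. Now $q_J\le q_{J-1}+\ell_J$, the Cauchy–Schwarz inequality and (4) show that $q_J^2\le(\lambda/a)S_J$.

*Several periods.* If $\rho=L$, then (5) gives $w_{J-1}\le3w_J$. By (6) and (7), each period satisfies
$$J\le2+C\kappa^p\log(C\kappa^2w_J^2/w_0^2).$$
This also holds when $J=1$, because the logarithm is then nonnegative. Over $K$ periods the gradient ratios telescope. It remains to use
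$$\|\nabla f(x^K)\|^2\le2L(f(x^0)-\inf f)\le2R\|\nabla f(x^0)\|^2. \qquad\square$$

### 3.2 Lower Bounds

Let $0<\delta\le1/50$ and $T\ge\delta^2$, and let $M>m\ge\delta^{-2}$ be integers. Here $\delta$ is chosen independently of Sect. 3.1. Put
$$\gamma=1-1/m,\qquad\Lambda=m^2/\delta,\qquad h=\delta m,\qquad s_i=\exp(i/(Tm)).$$
For $u\in\mathbb R^M$, set $u_0=0$ and $(Au)_i=u_i-\gamma u_{i-1}$. Then $\|u\|/m\le\|Au\|\le2\|u\|$.

Let $\Pi$ be the projection onto the box $\prod_i[0,s_i]$, and let $t_-=\max\{-t,0\}$. With $\pi=(Au)_-$ and $d=u-\Pi u$, define
$$F(u)=\tfrac\Lambda2\big(\|\pi\|^2+\|d\|^2\big)-\tfrac12\|u\|^2-hu_1 .$$
The concave term pushes the coordinates outward. When one of them reaches its cap $s_i$, the penalty on $\pi$ pulls about $m$ later coordinates along, and these keep the gradient large.

**Proposition 3.2** *Let $\Gamma_0=1+42\sqrt T$. Then $\inf F\ge-\frac12\Gamma_0^2ms_M^2$. If $u_i\le1$ for all $i>M-m$, then $G=-\nabla F(u)$ satisfies:*

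(i) $\|G\|^2\ge\delta^2m/9$;

(ii) $F(u)+\frac14\|u\|^2\le\frac14\|G\|^2$;

(iii) $\|u\|\le\Gamma_0\|G\|$ *and* $-2F(u)\le\Gamma_0^2\|G\|^2$.

*Proof* We test suitable vectors $z$ in the identity
$$\langle G,z\rangle=\langle u,z\rangle+hz_1+\Lambda\langle\pi,Az\rangle-\Lambda\langle d,z\rangle. \tag{8}$$
Let $j$ be the last index with $u_j>s_j$, and let $j=0$ if there is none. Then $j\le M-m$, and $d_i\le0$ for $i>j$.

*Proof of (i).* Define $e$ and $v$, both zero for $i\le j$, by
$$(Ae)_i=\pi_i,\qquad v_i=u_i+e_i,\qquad i>j.$$
Then $e\ge0$, $v_{j+1}\ge\gamma u_j\ge0$ and $Av\ge0$. In particular, $v\ge0$. Set $X^2=\|v\|^2+(1/\delta-1)\|e\|^2$.

Since $\Lambda\langle\pi,Ae\rangle=\Lambda\|Ae\|^2\ge\|e\|^2/\delta$, taking $z=v+e$ in (8) gives $\langle G,v+e\rangle\ge X^2+hv_1$. Also, $\|v+e\|^2\le X^2/(1-\delta)$. Young's inequality then gives the first estimate below, and $\langle v,e\rangle\ge0$ gives the second:
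$$X^2+2hv_1\le\frac{\|G\|^2}{1-\delta},\qquad\sum_{i>j}u_i^2=\|v-e\|^2\le X^2. \tag{9}$$

If $j\ge1$, then $v_{j+l}\ge\gamma^ls_j\ge s_j/4$ for $1\le l\le m$. Hence
$$\|G\|^2\ge ms_j^2/20, \tag{10}$$
which implies (i).

If $j=0$, take $z_i=\gamma^{i-1}$, so that $Az\ge0$ and $\|z\|^2\le m$. By (8) and (9),
$$h\le\sqrt m(\|G\|+\|u\|)\le3\sqrt m\|G\|.$$
This inequality is equivalent to (i), so it holds in both cases.

*Proof of (ii).* We use an error bound of Hoffman type [19], with an explicit feasible point. Set
$$Y^2=\|\pi\|^2+\|d\|^2,\qquad \bar u=\Pi(u+A^{-1}\pi),\qquad z=\bar u-u.$$
Since $A(u+A^{-1}\pi)\ge0$, the vector $u+A^{-1}\pi$ is nonnegative, and $\bar u$ is its coordinatewise minimum with $s$. As $As\ge0$, it follows that $A\bar u\ge0$. Therefore
$$\langle\pi,Az\rangle\ge\|\pi\|^2,\qquad-\langle d,z\rangle\ge\|d\|^2,\qquad z_1=-d_1,\qquad\|z\|\le m\|\pi\|+\|d\|\le2mY.$$
By (8), $\Lambda Y^2\le2mY(\|G\|+\|u\|)+hY$. Using $h\le3\sqrt m\|G\|$, we obtain
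$$Y\le(3\delta/m)(\|G\|+\|u\|). \tag{11}$$
Consequently,
$$F(u)+\tfrac12\|u\|^2\le\tfrac\Lambda2Y^2+hY\le\tfrac{11}2\delta(\|G\|+\|u\|)^2\le\tfrac14(\|G\|^2+\|u\|^2).$$

*Proof of (iii).* Since $Tm\ge1$, a geometric sum gives
$$\sum_{i\le l}s_i^2\le(1+Tm/2)s_l^2\le\tfrac32Tms_l^2,\qquad 1\le l\le M. \tag{12}$$
By (10), $\sum_{i\le j}s_i^2\le30T\|G\|^2$. Hence (9) and (11) give
$$\|u\|\le X+6\sqrt T\|G\|+\|d\|\le(1+2\delta+6\sqrt T)\|G\|+\delta\|u\|.$$
As $\delta\le\sqrt T$, this yields $\|u\|\le(1+12\sqrt T)\|G\|$.

Next, $-2F(u)\le\|u\|^2+2hu_1-\Lambda d_1^2$. If $j=0$, then $u_1\le v_1$, and (9) proves the claim. If $j\ge1$, then (10) gives
$$2hu_1-\Lambda d_1^2\le2hs_1+h^2/\Lambda\le3\delta ms_j^2\le60\sqrt T\|G\|^2.$$
The claim follows because $(1+12\sqrt T)^2+60\sqrt T\le\Gamma_0^2$.

Finally, every $u$ satisfies $\|u\|^2\le2\|s\|^2+2\|d\|^2$ and $u_1\le s_1+\|d\|$. Maximizing over $\|d\|$ and using (12),
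$$-2F(u)\le2\|s\|^2+2hs_1+2h^2/\Lambda\le(3T+4\delta)ms_M^2\le\Gamma_0^2ms_M^2. \qquad\square$$

The next lemma hides a chain from randomized algorithms. It adapts [10,15] so that the curvature bounds are almost preserved.

**Lemma 3.1** *Let $\nu>0$, $\alpha,\Lambda,h\ge0$ and $\gamma\in[0,1]$, and let*
$$H(u)=-hu_1+\sum_{i=1}^M\big[\phi_i(u_i)+\psi_i(u_i-\gamma u_{i-1})\big],\qquad u_0=0.$$
*Assume that $\phi_i,\psi_i$ are $C^1$, piecewise quadratic, bounded below, and vanish at $0$ with their derivatives. Assume also that $-\alpha\le\phi_i''\le\Lambda$ and $0\le\psi_i''\le\Lambda$. For $U\in\mathbb R^{M\times n}$ with orthonormal rows, put $\bar g_U(y)=\frac\nu2\|y\|^2+H(Uy)$.*

*Given $B,\zeta>0$ and $K\in\mathbb N$, for large $n$ there are coercive semi-algebraic functions $g_U$, with $g_U(0)=0$, such that:*

(i) *$\nabla g_U$ is Lipschitz, and almost everywhere the Hessian has its spectrum in $[\nu-\alpha-\zeta,\ \nu+5\Lambda+\zeta]$;*

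(ii) *$|g_U-\bar g_U|\le\zeta$ and $\|\nabla g_U-\nabla\bar g_U\|\le\zeta$ on $\{\|y\|\le B\}$, and $\inf g_U\ge\inf\bar g_U-\zeta$;*

(iii) *if $U$ is uniformly random and an algorithm outputs $K$ points after $N<M$ calls to $g_U$, then, with probability at least $3/4$, every output with $\|y\|\le B$ has $|(Uy)_i|\le1$ for all $i>N$.*

*Proof* In this proof, constants may depend on $H$ and $\nu$, but not on $n$ or on the parameters $\eta,\mu$ below.

For $0<\eta\le1$, obtain $H_\eta$ by composing every $\phi_i$ and $\psi_i$ with $t\mapsto\operatorname{sgn}(t)\max\{|t|-\eta,0\}$. The modified terms vanish on $[-\eta,\eta]$, keep their ranges, and obey the same curvature bounds. Moreover, $\|\nabla H_\eta-\nabla H\|\le C\eta$.

Take a $C^2$ piecewise polynomial $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,+\infty[$. For a large integer $\mu$, set
$$\chi(y)=\chi_0(\|y\|^{1/\mu}),\qquad g_U(y)=\tfrac\nu2\|y\|^2+\chi(y)H_\eta(Uy).$$
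Where $\chi$ is not locally constant, we have $\|y\|\ge1$ and
$$\|\nabla\chi\|\le\frac{C}{\mu\|y\|},\quad \|\nabla^2\chi\|\le\frac{C}{\mu\|y\|^2},\quad |H_\eta(Uy)|\le C\|y\|^2,\quad \|\nabla H_\eta(Uy)\|\le C\|y\|.$$
The derivatives of $\chi$ therefore change the Hessian by at most $C/\mu$. This proves (i) for large $\mu$.

Since $H_\eta(Uy)\ge-C-h\|y\|$, we have $g_U\ge0$ outside a fixed ball. Choose $\mu$ so that $2^\mu$ exceeds both its radius and $B$, and then choose $\eta$ small. This proves (ii).

For (iii), consider a modified run. Its $k$th query $z^k$ is answered after deleting all the terms $\phi_i,\psi_i$ with $i>k$. Then $z^k$ depends only on the random seed and the first $k-1$ rows of $U$. The outputs depend only on the seed and the first $N$ rows.

Conditionally on these data, each remaining row is uniform on the unit sphere of a subspace of dimension at least $n-M$. Hence, for $i\ge k$,
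$$\mathbb P\big(\|z^k\|\le3^\mu,\ |(Uz^k)_i|\ge\eta/2\big)\le\frac{4\cdot9^\mu}{\eta^2(n-M)}.$$
The same estimate holds for the outputs when $i>N$. For large $n$, with probability at least $3/4$, none of these at most $(N+K)M$ events occurs.

In that case, near each query, either $\chi$ vanishes or all the deleted terms vanish. By induction, the modified run coincides with the true run. □

**Theorem 3.2** *There is $C_0$ such that, if $L\lambda\ge C_0$ and $R\ge C_0$, the following statements hold.*

(i) $N_D(1)\ge c\sqrt{L\lambda}$, *even for $\rho=0$.*

(ii) *If $2b\rho\lambda\ge1+\varepsilon$, then* $N_D(1)\ge c\sqrt{L/\rho}\,(\rho\lambda)\log R$.

(iii) *If $\rho\lambda\ge(1+\varepsilon)\sigma$, then* $N_P(1)\ge c\sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho)$.

(iv) *If $\rho=L$, $\kappa=L\lambda$ and $K\ge2$, then $K$ consecutive steps require at least $c\kappa^p(K\log\kappa+\log R)$ calls.*

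*All four bounds are attained on coercive semi-algebraic functions.*

*Proof* Each instance has the form
$$f(t,y)=\tfrac L2t^2+g_U(y),\qquad x^0=(t_0,0).$$
Thus $f(x^0)=Lt_0^2/2$ and $\|\nabla f(x^0)\|\ge Lt_0$. By (1), any $K$ consecutive steps stay within distance
$$\frac K\beta\sqrt{\lambda(f(x^0)-\inf f)/a}$$
of $x^0$. Our bounds on $\inf f$ will not depend on $\nu,\zeta,n$ or $U$. We can therefore first choose $B$ larger than this distance, and choose $\zeta$ and $n$ afterward.

*Item (i).* Normalize $L=6$. Apply Lemma 3.1 with $\alpha=0$, $\Lambda=h=\gamma=1$, $\zeta\le\nu\le1/2$ and
$$H(u)=-u_1+\tfrac12\max\{u_1-2M,0\}^2+\tfrac12\sum_{i=2}^M(u_i-u_{i-1})_-^2.$$
Then $f$ is convex, its gradient is $6$-Lipschitz, and $\inf f\ge-3M$. With $t_0^2=M$, we have $f(x^0)-\inf f\le6M$, so the instance belongs to $\mathcal F(6,0,1)$.

Suppose that $u_M\le1$. If $u_1\le2M$, then $-\sum_l\partial_lH(u)=1$. Otherwise, some $i\ge2$ satisfies
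$$-\sum_{l\ge i}\partial_lH(u)=(u_i-u_{i-1})_-\ge1.$$
In either case, $\|\nabla H(u)\|\ge M^{-1/2}$.

Take $\nu$ and $\zeta$ small enough. After fewer than $M$ calls, with probability at least $3/4$, an output with $\|y\|\le B$ then has $\|\nabla f\|^2\ge1/(4M)$. Such a point violates (2) if $24M^2<b\lambda$. Taking the largest such $M$ proves (i).

*The nonconvex instances.* Take $\delta=\varepsilon/400$ for (ii) and (iii), and $\delta=1/50$ for (iv).

We may assume $L/\rho\ge24\delta^{-5}$. Otherwise, replace $\rho$ by $\delta^5L/24$. This shrinks the class and changes the claimed bounds only by constant factors. For large $C_0$, it also preserves the threshold hypotheses.

Now normalize $\rho=1+\delta$ and take $m=\lfloor\sqrt{\delta L/6}\rfloor$. Then $m\ge\delta^{-2}$, $6\Lambda\le L$ and $m\asymp\sqrt L$. Apply Lemma 3.1 with $\nu=1$, $\alpha=2$ and
$$\phi_i(t)=\tfrac\Lambda2\operatorname{dist}^2(t,[0,s_i])-t^2,\qquad\psi_i(t)=\tfrac\Lambda2t_-^2.$$
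This gives $\bar g_U(y)=F(Uy)+\frac12\|y-U^\top Uy\|^2$. For $\zeta\le\delta$, the function $f$ is $\rho$-weakly convex and has an $L$-Lipschitz gradient.

Call $x=(t,y)$ *early* if $\|y\|\le B$ and $(Uy)_i\le1$ for all $i>M-m$. Put $\Gamma=1+50\sqrt T$. For small $\zeta$, every early point satisfies
$$\|\nabla f(x)\|^2\ge\delta^2m/10, \tag{13}$$
$$\|x\|\le\Gamma\|\nabla f(x)\|,\qquad-2f(x)\le\Gamma^2\|\nabla f(x)\|^2, \tag{14}$$
$$f(x)+\tfrac14\|x\|^2\le\|\nabla f(x)\|^2. \tag{15}$$
Indeed, with $\bar g_U$ in place of $g_U$, Proposition 3.2 gives these inequalities with the better constants $1/9$, $\Gamma_0$ and a factor $3/4$ on the right of (15). Since the gradient is bounded away from zero, these margins absorb the errors of size $\zeta$.

Similarly, $\inf f\ge-\frac12\Gamma^2ms_M^2$. Hence $(f,x^0)\in\mathcal F(L,\rho,R)$ whenever
$$\Gamma^2ms_M^2\le RLt_0^2. \tag{16}$$

Suppose that no $K$ consecutive steps from $x^0$ consist of early points. By Lemma 3.1(iii), an algorithm making $M-m$ calls then succeeds with probability at most $1/4$ on average over $U$. It thus fails the requirement of Definition 2.2 for some $U$. It remains to choose $T$, $t_0$ and $M$.

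Write $\Theta=\sqrt{2b\lambda}$ in the dual case and $\Theta=\lambda/\sigma$ in the primal case. Then $\Theta^2\asymp(\rho\lambda)^p$.

*Items (ii) and (iii).* The hypotheses give $\Theta\ge1+\varepsilon/4$. Choose $\sqrt T=(\Theta-1)/100\ge\delta$. Then
$$\Gamma=(1+\Theta)/2,\qquad\Theta-\Gamma\ge\varepsilon\Theta/10,\qquad T\asymp\Theta^2.$$
By (14), an early dual step $x^1$ would satisfy
$$(\Theta^2-\Gamma^2)\|\nabla f(x^1)\|^2\le Lt_0^2.$$
An early primal step would satisfy $\Theta\|\nabla f(x^1)\|\le t_0+\|x^1\|$, and hence
$$(\Theta-\Gamma)\|\nabla f(x^1)\|\le t_0.$$

Let $c_1=\varepsilon^2\delta^2/2000$. By (13), the first inequality is impossible if $Lt_0^2=c_1\Theta^2m$, and the second is impossible if $t_0^2=c_1\Theta^2m$. With these respective choices of $t_0$, condition (16) holds for
$$M=\big\lfloor\tfrac12Tm\log(c_1R)\big\rfloor\qquad\text{and}\qquad M=\big\lfloor\tfrac12Tm\log(c_1RL)\big\rfloor.$$
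For large $R$, the number $M-m$ is at least $cTm\log R$ and $cTm\log(RL)$, respectively. This proves (ii) and (iii).

*Item (iv).* After the reduction above, $L$ and $m$ are absolute constants and $\Theta^2\asymp\kappa^p$. Choose $T$ so that $\Gamma=\Theta/4$, and set $t_0=\Theta^{3K/4}$. Note that $x^0$ is early. Suppose that $x^1,\dots,x^K$ are early consecutive steps, and write $W_k=\|\nabla f(x^k)\|$.

In the dual case, (2), (14) and (15) give $\Theta^2W_{k+1}^2\le2W_k^2+\Gamma^2W_{k+1}^2$.

In the primal case, (3) and (14) give $W_{k+1}\le2\|x^k\|/\Theta$. Therefore
$$f(x^k)\ge f(x^{k+1})\ge-\tfrac12\Gamma^2W_{k+1}^2\ge-\tfrac18\|x^k\|^2,$$
and (15) yields $\|x^k\|^2\le8W_k^2$.

In both cases, $W_{k+1}\le6W_k/\Theta$. As $W_0\le Ct_0$, we obtain $W_K\le C(6\Theta^{-1/4})^K$. For large $C_0$, this contradicts (13), uniformly in $K$.

Finally, $m\le L$ and $3K/2-2\ge K/2$, so (16) holds for $M=\lfloor\frac12Tm\log(R\Theta^{K/2})\rfloor$. Since $T\asymp\Theta^2$, item (iv) follows. □

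## 4 Variational Rationality and Exploration Costs

This section is an interpretation and is not used in the proofs. In the language of [1], $f(x)-f(y)$ is the advantage to change and $q(x,y)$ is the inconvenience to change. An oracle call is an act of exploration, and a large $\lambda$ describes an agent with little resistance to change.

The thresholds can be read from the dissatisfaction $f(y)=-y-\rho y^2/2$, whose marginal advantage grows as the agent moves. Starting from $0$, with the Euclidean distance, the dual rule allows a stop at some $y>0$ exactly when $2b\rho\lambda<1$. The primal rule allows one exactly when $\rho\lambda<\sigma$. Above the threshold, the agent must explore until this growth ends, which accounts for the logarithms.

The exponents come from the way small moves add up. After $N$ orthogonal moves of equal size and equal gain, the advantage has grown like $N$, but the distance only like $\sqrt N$. An agent who compares the marginal advantage with the distance traveled must therefore explore for longer.

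## 5 Comparison of the Dual and Primal Costs

**MAIN RESULT.** *Let Assumption 2.1 hold and fix $\varepsilon\in\,]0,1[$. There is $C_0$ such that, whenever $0\le\rho\le L$, $L\lambda\ge C_0$ and $R\ge C_0$,*
$$N_D(1)\asymp\begin{cases}\sqrt{L\lambda},&\rho\lambda\le(1-\varepsilon)/(2b),\\[2pt] \sqrt{L/\rho}\,(\rho\lambda)\log R,&\rho\lambda\ge(1+\varepsilon)/(2b),\end{cases}$$
$$N_P(1)\asymp\begin{cases}\sqrt{L\lambda},&\rho\lambda\le(1-\varepsilon)\sqrt{a/b}\ \text{ and }q\text{ is Euclidean},\\[2pt] \sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho),&\rho\lambda\ge(1+\varepsilon)\sqrt{a/b}.\end{cases}$$
*If $\rho=L$ and $\kappa=L\lambda$, then for every $K\ge1$,*
$$N_D(K)\asymp\kappa\big(\log R+(K-1)\log\kappa\big),\qquad N_P(K)\asymp\kappa^2\big(\log R+(K-1)\log\kappa\big).$$
*The constants depend only on $a,b,\beta,\varepsilon$.*

*Proof* The upper bounds are Corollary 3.1 and Theorem 3.1. The lower bounds are Theorem 3.2, together with $N_D\le N_P$. □

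The hard functions are coercive and semi-algebraic, so they have the Kurdyka–Lojasiewicz property assumed in [1]. The separation thus occurs within the setting of that paper.

We finish with the relative error test of the inexact proximal point method [5,6], supplemented by descent on the subproblem.

**Corollary 5.1** *Fix $\xi,\varepsilon\in\,]0,1[$. Over $\mathcal F(L,\rho,R)$, consider the problem of finding $y$ such that*
$$\|\lambda\nabla f(y)+y-x^0\|\le\xi\|y-x^0\|,\qquad f(y)+\frac{\|y-x^0\|^2}{2\lambda}\le f(x^0).$$
*For large $L\lambda$ and $R$, its dimension-free worst-case cost has order*

(i) $\sqrt{L\lambda}$, *if* $\rho\lambda\le(1-\varepsilon)(1+\xi)$;

(ii) $\sqrt{L/\rho}\,(\rho\lambda)^2\log(RL/\rho)$, *if* $\rho\lambda\ge(1+\varepsilon)(1+\xi)$.

*The constants depend only on $\xi$ and $\varepsilon$.*

*Proof* Every solution is a Euclidean primal step with $a=1/2$ and $\sigma=1+\xi$. These constants satisfy $4ab=(1+\xi)^{-2}<1$, which gives the lower bounds.

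For the upper bounds, let $\tilde f=f+\|\cdot-x^0\|^2/(2\lambda)$ and $\tilde\rho=\max\{\rho-1/\lambda,0\}$. Then $(\tilde f,x^0)\in\mathcal F(2L,\tilde\rho,2R)$. A Euclidean primal step for $\tilde f$, with $a=\xi/4$ and $\sigma=\xi$, solves the problem, and these constants satisfy $4ab=1/4$.

In case (i), $\tilde\rho\lambda\le(1-\varepsilon)\xi$, so Corollary 3.1 applies. In case (ii), $\tilde\rho\lambda\ge\xi$ and $\tilde\rho\asymp\rho$, so Theorem 3.1 applies. □

## 6 Conclusions

For smooth weakly convex objectives, under the assumptions of Sect. 5, the dual rule has a provable advantage in the cost of a period. It tolerates more negative curvature before this cost depends on the initial gap. Beyond that point, the number of convex subproblems to be solved grows linearly in $\rho\lambda$, rather than quadratically, up to logarithms. Randomization and higher derivatives do not remove the difference.

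These statements concern the cost of steps. We do not claim that a primal run needs more calls to reach a prescribed accuracy, since an expensive step may also make more progress. We have not determined the cost at the thresholds, at $4ab=1$, or in a fixed dimension. Also left open are the primal cost below its threshold for non-Euclidean $q$, and the exact cost of several periods when $\rho\ll L$.
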